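# Single-Arm Survival Designs with an Estimated Reference Curve: Sharp Control Sizes and a Universal Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-arm survival designs are calibrated for a known reference curve. In practice the curve is estimated from $n_A$ censored historic observations, which are also available when the new trial of $n_B$ patients is planned. Existing corrections treat one test statistic at a time and ignore this second use of the data. We treat all one-sided designs at once. With the Kaplan–Meier curve as reference, the worst-case type I error rate tends to the nominal level if and only if $n_A\gg n_B\log n_B$. For monotone designs the threshold is $n_B\sqrt{\log n_B\log\log n_B}$. At both thresholds we find the exact limiting error rate. We then give a reference curve and a nominal level with which every design is valid at every sample size, however it was chosen from the historic data. For the log-rank test the loss of power is of order $\sqrt{n_B/n_A}$, and no procedure that offers this freedom achieves a smaller order. For monotone designs a smaller correction is asymptotically valid, and its loss is of order $n_B/n_A$ up to a logarithmic factor.

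## 1 Introduction

Single-arm Phase II trials with a time-to-event endpoint judge a new treatment against a reference survival curve. The available methods include the one-sample log-rank test [2, 3], two-stage designs [4] and tests for non-proportional hazards [5]. They are calibrated as if the curve were known, although it usually comes from a historic cohort [6]. Danzer, Feld, Faldum and Schmidt [1] quantified the resulting type I error inflation for the one-sample log-rank test and corrected its variance. The correction has since been extended to summary data [7] and to parametric reference curves [8]. Each of these results concerns a particular statistic and a trial designed independently of the historic data.

Two broader questions are raised in [1]. The first is how large the control must be before its sampling error can be ignored. Simulations for the log-rank test suggested ten times the size of the new cohort. The second is whether single-arm methodology in general can be lifted to a valid comparison with a control sample. Both questions are complicated by the order of events: sample size, follow-up and test are chosen when the reference curve is already known.

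We answer both questions for historic controls. We consider the class of all one-sided designs, and the subclass of *monotone* designs, in which neither longer survival nor a lower reference curve can make rejection harder. With $\pi=n_B/n_A$, the results are as follows.

| Designs | Uncorrected curve is asymptotically safe if and only if | Log-rank power lost by a correction valid for the whole class |
|---|---|---|
| All | $n_A\gg n_B\log n_B$ | order $\sqrt\pi$, which is optimal |
| Monotone | $n_A\gg n_B\sqrt{\log n_B\log\log n_B}$ | $O(\pi\sqrt{\log(1/\pi)})$ |

Several ideas are borrowed. Maximizing the conditional error over design choices is familiar from adaptive trials [9, 10]. Replacing a nuisance parameter by a confidence bound is the method of Berger and Boos [11]. Bates et al. [12] use such bounds for conformal p-values, and observe an inflation for Fisher's combination test analogous to that in [1]. Guo et al. [13] obtain sample sizes that are linear up to logarithmic factors for monotone learning problems with uncensored data, by combining stochastic order with Hellinger distance. Our Theorem 1 identifies a least favourable pair in the spirit of Huber and Strassen [14]. The logarithm in Theorem 2 is a one-sided, censored counterpart of a result of Groeneboom and Pyke [15]. To our knowledge, the two limit laws, the two corrections and the lower bound on the loss of power are new.

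Section 2 sets up the problem. Section 3 treats the uncorrected curve, Section 4 the corrections, and Section 5 their power. Section 6 discusses limitations. Formal statements and proofs are in Appendix A.

## 2 General Aspects

### 2.1 Notation

Group A is the historic cohort of size $n_A$. Group B is the new cohort, with at most $n_B$ patients. Follow-up ends at study time $s_{max}$, and later survival times are recorded as $\infty$. A *curve* is a nonincreasing right-continuous function $R:[0,s_{max}]\to[0,1]$. We identify it with a law on $[0,s_{max}]\cup\{\infty\}$.

The survival times $T_{x,i}$, $x=A,B$, are independent with curves $S_x$. We assume that $S_A=1-F_A=\exp(-\Lambda_A)$ is continuous and strictly decreasing, with $S_A(0)=1$ and $S_A(s_{max})>0$. The historic times are censored by i.i.d. times $C_{A,i}$ that are independent of everything else. We write $N_A$ for the number of historic events, $Y_A$ for the number at risk and $\widehat S_A$ for the Kaplan–Meier estimator.

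The asymptotic results use one or both of the following conditions.

- **(C1)** $g:=P(C_{A,1}\ge s_{max})>0$. We then put $p_0:=gS_A(s_{max})$.
- **(C2)** $P(C_{A,1}<s)\le c_0F_A(s)^\kappa$ on $[0,s_{max}]$, for some $c_0<\infty$ and $0<\kappa\le1$.

Condition (C2) restricts only very early censoring. It holds, for example, if there is a positive minimum follow-up. Throughout, $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(\alpha)$.

### 2.2 The Testing Problem

The hypothesis of interest is
$$H_0:\ S_B(s)\le S_A(s)\quad\text{for all } s\in[0,s_{max}].$$

A *design* is a measurable function $\phi(t_1,\dots,t_{n_B};R)\in[0,1]$. It is the probability that the trial rejects when it is run with reference curve $R$ and the patients have the possibly unobserved survival times $t_i$. Accrual, drop-out, interim analyses and randomization are integrated out in $\phi$. The design has *level $\alpha$* if
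$$\mathbb E_{S_B=S}\,\phi(T_B;R)\le\alpha\qquad\text{for all curves } S\le R. \tag{1}$$
Let $\mathcal D_\alpha$ be the class of these designs. The dependence on $R$ is unrestricted, so sample size, follow-up and test may all be chosen after inspecting the curve. Our upper bounds for $\mathcal D_\alpha$ are proved conditionally on group A. They therefore allow $\phi$ to depend on the full historic data as well.

The subclass $\mathcal M_\alpha$ of *monotone* designs consists of those that are nondecreasing in each $t_i$ and nonincreasing in $R$. The one-sample log-rank statistic
$$Z(R)=\frac{E_R-O}{\sqrt{E_R}},\qquad E_R=-\sum_i\log R(X_{B,i}),$$
has both properties. Here $O$ is the number of events and the $X_{B,i}$ are the observed times. Its group-sequential versions with fixed analysis dates and boundaries are monotone too.

Such tests satisfy (1) only asymptotically. This is enough for our asymptotic upper bounds, whose proofs use (1) only for curves $R$ that tend uniformly to $S_A$ and have jumps of size $O(1/n_B)$.

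For a class $\mathcal C$ of designs and a curve $\widehat R$ computed from group A, the worst-case type I error rate is
$$\operatorname{err}(\mathcal C,\widehat R):=\sup_{\phi\in\mathcal C}\ \sup_{S_B\le S_A}\mathbb E\,\phi(T_B;\widehat R).$$
As in [1], the expectation is over both cohorts.

## 3 Required Size of the Historic Control

### 3.1 Arbitrary Designs

The worst case can be identified at every sample size. Plot $1-\widehat S_A(s)$ against $F_A(s)$, add the point $(1,1)$, and let $Q$ be the least concave majorant. By Theorem 1 (see Appendix A), the largest conditional type I error rate is the power of the Neyman–Pearson test of $Q$ against the uniform law.

Theorem 2 evaluates this power. Under (C1) and (C2), if $n_B\to\infty$ and $\pi\le1$, then
$$\pi\log n_B\to\gamma\in[0,\infty]\quad\Longrightarrow\quad \operatorname{err}(\mathcal D_\alpha,\widehat S_A)\to\Phi\big(z_\alpha+\sqrt{\gamma/2}\big). \tag{2}$$
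Thus a control of nearly linear size protects every design, however it was chosen. No fixed ratio does so: for fixed $\pi$ the worst-case error rate tends to one.

### 3.2 Monotone Designs

A monotone design cannot shift its attention to the parts of the curve that happen to be too low. This reduces the required size. By Theorem 3, under (C1) and (C2), if $n_B\to\infty$ and $\pi\to0$, then
$$\pi\sqrt{\log n_B\,\log\log n_B}\to\gamma\in[0,\infty]\quad\Longrightarrow\quad \operatorname{err}(\mathcal M_\alpha,\widehat S_A)\to\Phi(z_\alpha+\gamma/2). \tag{3}$$
By [1], the condition $\pi\to0$ is already needed for the log-rank test alone.

## 4 The Testing Procedure

### 4.1 Motivation

A variance correction has to be derived anew for each statistic. We change only the two inputs that every design accepts, namely the reference curve and the nominal level.

For arbitrary designs, we lower the estimated cumulative hazard by a constant. The remaining error is then bounded by a random hazard ratio with an explicit tail, and we average over it. For monotone designs, we compare the real trial with a fictitious one in which an estimated curve is the true one. The two trials can be coupled so that their differences of order $n_A^{-1/2}$ cancel.

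### 4.2 Arbitrary Designs

Fix an integer $y\ge1$ and a number $a>0$ without reference to the historic outcomes. Put
$$\widetilde S_{\mathcal D}(s):=\exp\Big\{-\Big(\int_0^s\frac{I(Y_A\ge y)}{Y_A}\,dN_A-a\Big)^+\Big\}. \tag{4}$$
Let $\bar G$ be the survival function of the Gamma$(n_B,1)$ law. Define $\alpha'$ by
$$\int_0^\infty \bar G\Big(\frac{x}{e^x-1}\,\bar G^{-1}(\alpha')\Big)\,ay\,e^{-ayx}\,dx=\alpha . \tag{5}$$
The left side increases continuously from $0$ to $1$ in $\alpha'$, so the solution is unique. By Theorem 4,
$$\operatorname{err}(\mathcal D_{\alpha'},\widetilde S_{\mathcal D})\le\alpha \tag{6}$$
for all sample sizes and all censoring distributions. The investigator may study the historic data freely, choose any design of level $\alpha'$ with at most $n_B$ patients, and treat $\widetilde S_{\mathcal D}$ as known.

A natural choice is $a=y^{-1/2}$. If $n_B\to\infty$ and $n_B/y\to\nu$, then (5) becomes
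$$\int_0^\infty\Phi\big(z_{\alpha'}+\tfrac12\sqrt\nu\,x\big)e^{-x}dx=\alpha. \tag{7}$$
For $\alpha=0.025$ and $\nu=1/4$ this gives $\alpha'\approx0.011$.

### 4.3 Monotone Designs

Fix $0<\delta<\alpha$ and estimate $g$ by $\widehat g=Y_A(s_{max})/(n_A\widehat S_A(s_{max}))$. Put
$$\widetilde S_{\mathcal M}:=\min\Big\{1,\ \widehat S_A+\frac{3\sqrt{n_B}}{2\,\widehat g\,n_A}\sqrt{\tfrac12\log(2/\delta)}\Big\}, \tag{8}$$
with $\widetilde S_{\mathcal M}\equiv1$ if $Y_A(s_{max})=0$. By Theorem 5, under (C1), if $n_B\to\infty$ and $\pi$ has a limit in $(0,\infty)$, then
$$\limsup\ \operatorname{err}(\mathcal M_{\alpha-\delta},\widetilde S_{\mathcal M})\le\alpha. \tag{9}$$
The margin in (8) is of order $\sqrt\pi$ times the standard error of $\widehat S_A$. For small $\pi$ it is much narrower than a confidence band, yet it protects all monotone designs.

## 5 Power

Fix $0<s_1<s_2\le s_{max}$. Let trial $j$ follow all $n_B$ patients up to time $s_j$. Consider the alternative $S_B=S_A^{\omega}$ with $\omega=\exp(-\mu/\sqrt{n_B})$ and $\mu>0$. The *loss* of a test in trial $j$ is the amount by which its power falls short of that of the most powerful level $\alpha$ test with $S_A$ known.

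By Theorem 6(i), the log-rank test has limiting loss $O(\sqrt\pi)$ under correction (4), and $O(\pi\sqrt{\log(1/\pi)})$ under correction (8). For comparison, the test of [1] has a loss of order $\pi$.

Theorem 6(ii) shows that the order $\sqrt\pi$ is unavoidable once the design may depend on the historic data. It holds even if the only choice is between trials 1 and 2, and for arbitrary tests based on the data of both cohorts. Consequently, tests with a loss of order $\pi$ do not keep their level under this choice. This includes the test of [1] and the two-sample log-rank test.

## 6 Discussion

The rule of a tenfold control in [1] describes one test in a trial fixed in advance. Uniformly over designs it is replaced by (2) and (3). The logarithmic factors arise because the early part of the curve contains about $\log n_B$ time scales with nearly independent errors. The extremal designs are tuned to a particular $S_A$, and they are not meant for use. They show what a guarantee for the whole class has to cover.

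For practice, the main distinction is between the orders $\pi$ and $\sqrt\pi$. Roughly speaking, halving the loss of power requires twice as many controls for a monotone design. It requires four times as many if the design may be chosen freely from the historic data.

There are limitations. Statement (9) is asymptotic, and we have not studied its accuracy in small samples. The constants in (4) and (8) are not optimized, and we do not know whether the factor $\sqrt{\log(1/\pi)}$ is needed. Procedures that are valid at $S_B=R$ but not for all $S_B\le R$ are not covered. Neither are interim analyses with a control arm that is still accruing. Finally, the results concern sampling error only, and not systematic differences between the cohorts.

## Appendix A: Statements and Proofs

We write $m=n_A$, $n=n_B$, $L=\log n$ and $\ell=\log\log m$. "W.h.p." means with probability tending to one. The letter $C$ denotes constants that do not depend on $m$, $n$ or the design.

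After the time change $u=F_A(s)$ we may assume $F_A(u)=u$ on $[0,b]$, where $b=F_A(s_{max})<1$. In the proofs of Theorems 1, 2, 3 and 5 we represent a curve $R$ by its distribution function $H=1-R$ and write $\phi(\cdot\,;H)$. A monotone design is then nondecreasing in $H$. Let $\widehat F=1-\widehat S_A$. Let $\mathbb F_A$ and $\mathbb F_B$ be the empirical distribution functions of the uncensored times.

Besides standard counting process theory [16], we use the following facts. Here $\mathbb U_k$ is the empirical distribution function of $k$ independent uniform variables.

- **(F1)** There is a coupling with a Brownian bridge $B^\circ$ such that $\sup_u|\sqrt k(\mathbb U_k(u)-u)-B^\circ(u)|=O_P(\log k/\sqrt k)$ [17].
- **(F2)** $\sup_u\sqrt{k/u}\,|\mathbb U_k(u)-u|=O_P(\sqrt{\log\log k})$ and $\sup_u\mathbb U_k(u)/u=O_P(1)$. These results are due to Jaeschke and to Daniels; see [18].
- **(F3)** The face lengths of the concave majorant of a Gaussian random walk with $k$ steps are distributed as the cycle lengths of a uniform permutation of $k$ elements. Given the lengths, and up to the order of the faces, the increments are independent and distributed as increments of the walk over those lengths [19, Theorem 1]. The number of faces is $(1+o_P(1))\log k$.
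- **(F4)** Let $B$ be a Brownian motion, and let $h$ be adapted and absolutely continuous with $h(0)=0$. The law of $B+h$ has relative entropy at most $\frac12\mathbb E\int h'^2$ with respect to Wiener measure [20]. Hence their total variation distance is at most $(\mathbb E\int h'^2)^{1/2}$.
- **(F5)** Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Then square integrable functions of $X$ and of $X'$ have correlation at most $|\varrho|$. This is Gebelein's inequality; see [21].

**Theorem 1.** *Let $H=1-R$ be a step function with finitely many jumps and $H(0)=0$. Let $Q$ be the least concave function on $[0,1]$ with $Q\ge H$ on $[0,b]$ and $Q(1)\ge1$. Then*
$$\sup_{\phi\in\mathcal D_\alpha}\ \sup_{S_B\le S_A}\mathbb E\,\phi(T_B;R)$$
*equals the power of the most powerful level $\alpha$ test of $Q$ against the uniform law, based on $n$ observations.*

**Proof.** The function $Q$ is a piecewise linear distribution function. Let $F_B=1-S_B$ satisfy $F_B(u)\ge u$, and let $F_B^{-1}$ be its quantile function. If $U\sim Q$, then $F_B^{-1}(U)$ has distribution function $Q\circ F_B\ge H$. By (1), $\phi(F_B^{-1}(U_1),\dots,F_B^{-1}(U_n);H)$ is a level $\alpha$ test of $Q$. Its power at the uniform law is the type I error rate. This proves the upper bound.

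The left-continuous density $q$ of $Q$ is nonincreasing, constant between vertices, and constant on $(b,1]$. The Neyman–Pearson test rejects for small $\prod_iq(U_i)$. So it is nondecreasing in each observation, and it depends only on the intervals between vertices into which the observations fall. At every interior vertex $Q=H$. The test therefore has size $\alpha$ under $H$, and size at most $\alpha$ under every larger distribution function. Using this test for each such $H$, and $\phi=0$ for all other curves, gives a design that attains the bound. $\Box$

**Theorem 2.** *Assume (C1), (C2), $n\to\infty$ and $\pi\le1$. Then (2) holds.*

**Proof.** For a function $x$ on $[0,b]$ put
$$\mathcal E(x)=\inf\{\|f'\|_{L^2[0,1]}:\ f(0)=f(1)=0,\ f\ge x\text{ on }[0,b]\},$$
where $f$ is absolutely continuous. This functional is monotone and subadditive. For the piecewise linear functions $x$ used below, the infimum is attained by the least concave majorant $h$ of $x$ and the point $(1,0)$. Indeed, $\int h'(f-h)'=\int(f-h)\,d(-h')\ge0$, since $h'$ decreases only where $h=x$.

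Take $x(u)=\sqrt m(\widehat F(u)-u)$, and let $Q$ and $q$ belong to $H=\widehat F$. Then $h(u)=\sqrt m(Q(u)-u)$ and $\mathcal E(x)^2=m\int(q-1)^2$.

Apply (F1) to $\mathbb F_A$ and write the bridge as $W(u)-uW(1)$, with $W$ a Brownian motion. Let $\overline W$ be the linear interpolation of $W$ at the points $jb/m$, $0\le j\le m$. A face of its concave majorant with increment $d>0$ and length $l$ contributes $d^2/l$ to $\mathcal E(\overline W)^2$. The decreasing part contributes $O_P(1)$, because its slope is at least $-\max\overline W/(1-b)$. By (F3), the increasing part contributes a sum of $(1+o_P(1))\log m$ independent copies of $(\xi^+)^2$, with $\xi$ standard normal. Thus $\mathcal E(\overline W)^2=(\frac12+o_P(1))\log m$.

Next, w.h.p.
$$|x(u)-\overline W(u)|\le C\ell\Big\{\min\Big(\sqrt m\,u,\ \sqrt u,\ \frac{\log m}{\sqrt m}\Big)+u^{1/2+\kappa/4}\Big\}\quad\text{on }[0,b].$$
For $u\ge(\log m)^2/m$ this follows from (F1), Lemma 1 below and $\sup|W-\overline W|=O_P(\sqrt{\log m/m})$. For smaller $u$, bound $x$ by Lemma 1, and bound $\overline W$ by a Gaussian union bound over $O(\log^2m)$ interpolation points. The right side has $\mathcal E^2=O(\ell^3)$. Subadditivity gives
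$$m\int(q-1)^2=\big(\tfrac12+o_P(1)\big)\log m. \tag{A.1}$$

By Lemma 1, w.h.p. $0\le h\le2\ell\min(\sqrt m\,u,\sqrt u)$, since this bound is concave. Concavity of $h$ then gives $-C\ell\le h'\le2\ell\min(\sqrt m,u^{-1/2})$. Hence $n\int|q-1|^3\le C\pi\ell^3$.

Let $\gamma<\infty$. Then $\pi\log m=\pi L+\pi\log(1/\pi)\to\gamma$. So $n\int(q-1)^2\to\gamma/2$ and $n\int|q-1|^3\to0$ in probability, while $\int(q-1)=0$. Condition on group A. By Taylor expansion and Lyapunov's theorem, $\sum_i\log q(U_i)$ tends to $\mathcal N(-\gamma/4,\gamma/2)$ under the uniform law. The Neyman–Pearson power therefore tends in probability to $\Phi(z_\alpha+\sqrt{\gamma/2})$. Theorem 1 and bounded convergence give (2).

Let $\gamma=\infty$. The error rate is nondecreasing in $n$ for fixed $m$. Compare with $\lfloor\gamma'm/\log m\rfloor$ patients and let $\gamma'\to\infty$. $\Box$

For the next proof, a *grid* is a sequence $L^{40}/n=t_0<\dots<t_K\le b/(1-b)$ with $K\le L^5+1$. Put $u_k=t_k/(1+t_k)$ and
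$$\theta_k=\sqrt{t_k},\qquad \|x\|=\max_k\frac{|x_k|}{\theta_k},\qquad(\Delta H)_k=\frac{\sqrt n\,(H(u_k)-u_k)}{1-u_k}.$$
A function of $t$ is identified with its vector of values on the grid. Inequalities between vectors are coordinatewise.

**Theorem 3.** *Assume (C1), (C2), $n\to\infty$ and $\pi\to0$. Then (3) holds.*

**Proof of the upper bound.** Let $\gamma<\infty$, so that $\pi\sqrt L\to0$. Theorem 2 covers subsequences with $\pi<L^{-2}$. We may therefore assume $\pi\ge L^{-2}$, and then $\ell\sim\log L$. Let $\phi\in\mathcal M_\alpha$. By monotonicity it suffices to take $S_B=S_A$. All error terms below are uniform in $\phi$.

*Step I: Reduction to Gaussian vectors.* Use the geometric grid with $K=\lceil L^5\rceil$ and $u_K=b$. Then $u_k-u_{k-1}$ is of order $L^{-4}u_k$. For $\|r\|\le2L$, let $H_r$ be the piecewise linear function with knots $0,u_0,\dots,u_K$ such that $H_r(0)=0$ and $\Delta H_r=r$. Since $|H_r(u_k)-u_k|\le2L^{-19}t_k$, its slopes lie in $[1/2,2]$ for large $n$. Put
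$$e(u)=m^{-1/2}\big\{2\ell\sqrt{u\wedge u_0}+L^{-1}\sqrt u+\ell u^{1/2+\kappa/4}\big\}.$$
Then w.h.p. $\|\Delta\mathbb F_A\|\le2L$ and
$$\widehat F\le H_{\Delta\mathbb F_A}+e\quad\text{on }[0,b]. \tag{A.2}$$
To see this, note that $H_{\Delta\mathbb F_A}$ interpolates $\mathbb F_A$. By Lemma 1, the third term of $e$ bounds $\widehat F-\mathbb F_A$, and the first bounds the interpolation error on $[0,u_0]$. The second bounds it on the other cells by (F1). Indeed, the oscillation of a bridge on $[u_{k-1},u_k]$ exceeds $\sqrt{u_{k-1}}/(2L)$ with probability at most $C\exp(-L^2/C)$.

For large $n$, $H_r+e$ is a distribution function. Its squared Hellinger distance from $H_r$ is at most
$$e(1/n)+C\int_{1/n}^be'^2+Ce(b)^2\le\frac Cn\big(\ell\sqrt\pi+\pi\ell^3\big)=o(1/n).$$
So $\phi(\cdot\,;H_r+e)$ has size at most $\alpha+o(1)$ under $H_r$, uniformly in $\|r\|\le2L$.

Define $\psi(x,r)=\mathbb E[\phi(T_B;H_r+e)\mid\Delta\mathbb F_B=x]$. Given the cell counts, the observations are uniform within cells, under $F_A$ and under every $H_r$. The function $\psi$ is nondecreasing in $r$. It is nonincreasing in $x$, because lowering cumulative counts moves the ordered observations to later cells. Extend $\psi$ to all $x$ by maximizing over attainable $x'\ge x$, with value $0$ if there is none. Extend it to all $r$ by truncating the coordinates. Both monotonicity properties are preserved.

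Put $\eta=\theta/L$, and let $B,W$ be independent Brownian motions. Lemma 2 below and (A.2) give
$$\sup_{\|r\|\le2L}\mathbb E\,\psi(B+r+\eta,\ r)\le\alpha+o(1), \tag{A.3}$$
$$\mathbb E\,\phi(T_B;\widehat F)\le\mathbb E\,\psi(B-\eta,\ \sqrt\pi\,W+\eta)+o(1). \tag{A.4}$$

*Step II: Enlarging the variance of the data.* Let $\sigma^2=1/(1-\pi)$. Let $\mathcal R$ be the three-dimensional Bessel process started at $0$ and driven by $-B$ [22, Ch. XI]. Then
$$0\le\mathcal R(t)=\int_0^t\frac{ds}{\mathcal R(s)}-B(t),\qquad\mathbb E\,\mathcal R(t)^{-2}=\frac1t.$$
Put $h(t)=\ell\sqrt{t_0}+\int_{t_0}^tds/\mathcal R(s)$ for $t\ge t_0$, and let $h$ be linear on $[0,t_0]$ with $h(0)=0$. Since $\mathbb E\int_0^{t_0}ds/\mathcal R(s)\le2\sqrt{t_0}$, w.h.p. $B\le h$ on the grid. On this event, $B'=B-(1-1/\sigma)h$ satisfies $\sigma B'\le B$ on the grid.

The process $h$ is adapted, and
$$(1-1/\sigma)^2\,\mathbb E\int_0^{t_K}h'^2\le C\pi^2(\ell^2+L)\to0.$$
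By (F4), the law of $B'$ is within $o(1)$ of Wiener measure in total variation. Hence (A.4) remains true with $B$ replaced by $X:=\sigma B$.

*Step III: Removing the large excursions of $X$.* Fix $\varepsilon>0$ and let $c=\sqrt{(1+\varepsilon)\log L}$. Cover the grid by $O(L)$ intervals $J_j=[2^jt_0,2^{j+1}t_0]$, and put
$$\chi_j=\Big(\sup_{t\in J_j}\frac{-X(t)}{\sqrt t}-c\Big)^+.$$
Brownian scaling and Gaussian concentration give
$$\mathbb E\chi_j^2\le C\exp\{-(c/\sigma-C)^2/2\}=O(L^{-1/2}).$$
Let $v_j$ be the trapezoidal function that equals $(2^{j+1}t_0)^{1/2}$ on $J_j$ and vanishes outside $[2^{j-1}t_0,2^{j+2}t_0]$. Then $v=\sum_j\chi_jv_j$ satisfies $v\ge-X-c\theta$ and $\int v'^2\le C\sum_j\chi_j^2$. Thus $\pi\,\mathbb E\int v'^2=O(\pi\sqrt L)\to0$.

Apply (F4) conditionally on $X$. It allows us to replace $W$ by $W-\sqrt\pi\,v$ at a cost of $o(1)$. Since $-v\le X+c\theta$, we obtain
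$$\mathbb E\,\phi(T_B;\widehat F)\le\mathbb E\,\psi(X-\eta,\ r)+o(1),\qquad r:=\sqrt\pi\,W+\pi X+\pi c\theta+\eta. \tag{A.5}$$

*Step IV: Comparison with (A.3).* The process $B^*=(1-\pi)X-\sqrt\pi\,W$ is a standard Brownian motion. It is independent of $r$, because $\pi(1-\pi)\sigma^2-\pi=0$. Moreover, $\|r\|\le2L$ w.h.p., and
$$X-\eta=B^*+r+\eta-(\pi c+3/L)\,\theta .$$
The squared Cameron–Martin norm of $\theta$ is at most $1+\frac14\log(t_K/t_0)=(\frac14+o(1))L$. Condition on $r$, and combine (A.3) with the Neyman–Pearson lemma for a Gaussian shift. This bounds (A.5) by
$$\Phi\Big(z_\alpha+\tfrac12(\pi c+3/L)\sqrt L\Big)+o(1)\ \longrightarrow\ \Phi\big(z_\alpha+\sqrt{1+\varepsilon}\,\gamma/2\big).$$
Now let $\varepsilon\to0$.

**Proof of the lower bound.** For $\gamma=0$ take $\phi\equiv\alpha$. Otherwise fix $0<\gamma'<\gamma$, $0<\varepsilon<1$ and $\rho>1$. Put
$$\lambda=\log\frac1\pi,\qquad c=\sqrt{2(1-\varepsilon)\lambda},\qquad\tau=\lambda\sqrt\pi,\qquad K=\Big\lfloor\frac{\gamma'^2}{2\pi^2\lambda\log\rho}\Big\rfloor .$$
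Take $\gamma''\in(\gamma',\gamma)$. Eventually $\pi\ge\gamma''/\sqrt{L\log L}$, so $\lambda=O(\log L)$ and $2\pi^2\lambda\ge(\gamma''^2+o(1))/L$. Hence $K\to\infty$ and $K=O(L)$, and $t_k=t_0\rho^k$ is a grid on which $t_K$ is at most a fixed negative power of $n$. Also,
$$c\,(\tau+1/L)\to0,\qquad \tau^2/\bar\Phi(c)=\pi^{\varepsilon+o(1)}\to0. \tag{A.6}$$
In particular, $\bar\Phi(c+x)\sim\bar\Phi(c)$ uniformly in $|x|\le\tau+1/L$.

Let $\xi_k=-B(t_k)/\theta_k$. These are standard normal with correlations $\rho^{-|j-k|/2}$, so
$$D^2:=\operatorname{Var}\sum_k\xi_k\sim K\coth\big(\tfrac14\log\rho\big).$$

*The design.* For a reference $H$, put $X_k=-(\Delta\mathbb F_B)_k/\theta_k$ and $w_k=\min\{(\Delta H)_k/\theta_k,\tau\}$. Reject if and only if all $w_k\ge-\tau$ and
$$T:=\sum_k\Big\{X_k-\tau+\frac{w_k+\tau}{\bar\Phi(c+w_k)}\,I(X_k>c)\Big\}>(\varepsilon-z_\alpha)D .$$
The coefficient of the indicator is nonnegative and increasing in $w_k$. So the design is monotone.

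*Its level.* By monotonicity it suffices to consider data drawn from $H$. Lowering $H$ until $(\Delta H)_k/\theta_k=w_k$ for all $k$ leaves the rule unchanged and lengthens survival. We may therefore assume $\|\Delta H\|\le\tau$. By Lemma 2, w.h.p. $X_k\le\xi_k-w_k+1/L$ for all $k$. Then $T\le\sum_k\xi_k+\sum_kV_k+O(1)$, where
$$V_k=(w_k+\tau)\Big\{\frac{I(\xi_k>c+w_k-1/L)}{\bar\Phi(c+w_k)}-1\Big\}.$$
By (A.6), $\mathbb EV_k=O(\tau c/L)$ and $\operatorname{Var}V_k=o(1)$, uniformly in $k$ and $H$. By (F5), $\sum_kV_k=o_P(D)$. So the size is at most $\Phi(z_\alpha-\varepsilon)+o(1)$, uniformly in $H$. Thus the design belongs to $\mathcal M_\alpha$ for large $n$.

*Its error rate.* Let $H=\widehat F$ and $S_B=S_A$. By Lemmas 1 and 2 and the bound on $t_K$, there is an independent copy $\zeta$ of $\xi$ such that w.h.p., for all $k$,
$$X_k\ge\xi_k-1/L,\qquad(\Delta\widehat F)_k/\theta_k\ge\sqrt\pi\,(\zeta_k-2/L).$$
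Since $K\le C\pi^{-2}$, w.h.p. all $|\zeta_k|\le\lambda/2$. Let $\zeta_k'$ be $\zeta_k$ truncated to this range, and put $w_k'=\sqrt\pi(\zeta_k'-2/L)$. Then w.h.p. $w_k\ge w_k'\ge-\tau$ for all $k$, and $T\ge\sum_k\xi_k+\sum_kV_k'-O(1)$, where
$$V_k'=\frac{w_k'+\tau}{\bar\Phi(c+w_k')}\,I(\xi_k>c+1/L)-\tau .$$
Let $c_*\sim c$ be the standard normal hazard at $c+1/L$. Log-concavity of $\bar\Phi$ gives
$$\frac{\bar\Phi(c+1/L)}{\bar\Phi(c+w)}\ge1+c_*(w-1/L).$$
Since $\mathbb Ew_k'=-2\sqrt\pi/L$ and $\mathbb Ew_k'^2\sim\pi$, it follows that $\mathbb EV_k'\ge(1+o(1))c\pi-O(1/L)$. By (A.6) and (F5), $\operatorname{Var}\sum_kV_k'=o(K)$. Therefore the lower limit of the rejection probability is at least $\Phi(z_\alpha-\varepsilon+d)$, where
$$d=\lim\frac{Kc\pi}{D}=\gamma'\sqrt{(1-\varepsilon)\,\frac{\tanh(\frac14\log\rho)}{\log\rho}} .$$
Let $\rho\downarrow1$, $\varepsilon\downarrow0$ and $\gamma'\uparrow\gamma$. Then $d\to\gamma/2$. $\Box$

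**Theorem 4.** *Inequality (6) holds for all $n_A$, $n_B$, $y$, $a$ and every censoring distribution.*

**Proof.** Let $\widehat\Lambda$ be the integral in (4). For $x>0$ put $\omega(x)=(e^x-1)/x$. The process
$$\exp\Big\{xy\widehat\Lambda(s)-\int_0^sI(Y_A\ge y)\,Y_A\,(e^{xy/Y_A}-1)\,d\Lambda_A\Big\}$$
is a nonnegative local martingale starting at $1$. For $Y\ge y$ we have $Y(e^{xy/Y}-1)\le xy\,\omega(x)$. Ville's inequality, used as in [23], gives
$$P\big(\widehat\Lambda(s)-a>\omega(x)\Lambda_A(s)\text{ for some }s\big)\le e^{-ayx}.$$
Let $\Omega$ be the least $\omega\ge1$ with $S_A^\omega\le\widetilde S_{\mathcal D}$. The last display shows that $\Omega$ is stochastically at most $\omega(X)$, where $X$ is exponential with rate $ay$.

Condition on group A. Under $H_0$ we have $S_B^\Omega\le\widetilde S_{\mathcal D}$, so the design has size at most $\alpha'$ under $S_B^\Omega$. Write $T_{B,i}=\inf\{s:-\log S_B(s)\ge V_i\}$. If the $V_i$ are exponential with rate $\Omega$, these times have curve $S_B^\Omega$. If the rate is $1$, they have curve $S_B$.

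The Neyman–Pearson test of rate $\Omega$ against rate $1$ rejects when $\Omega\sum_iV_i>\bar G^{-1}(\alpha')$. Hence the conditional type I error rate is at most $\bar G(\bar G^{-1}(\alpha')/\Omega)$. This is increasing in $\Omega$, so its expectation is at most the left side of (5). $\Box$

**Theorem 5.** *Assume (C1), $n\to\infty$ and $\pi\to\pi_0\in(0,\infty)$. Then (9) holds.*

**Proof.** We may take $S_B=S_A$. By averaging over permutations, we may also take $\phi$ symmetric in the survival times. Let $p=\pi_0/g$ and fix $0<\lambda<\sqrt{\frac12\log(2/\delta)}$. Since $\widehat g\to g$ in probability, w.h.p.
$$1-\widetilde S_{\mathcal M}\le\big(\widehat F-\tfrac32p\lambda/\sqrt n\big)^+ .$$

Consider a fictitious trial. Let $\widehat F'$ have the law of $\widehat F$, and use the reference $H'=(\widehat F'-\frac12p\lambda/\sqrt n)^+$. Draw $n$ patients from $H'$. Their empirical distribution function is $\mathbb F'=\mathbb U_n\circ H'$, with $\mathbb U_n$ independent of $\widehat F'$. By (1), this trial rejects with probability at most $\alpha-\delta$.

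By the functional limit theorem for the Kaplan–Meier estimator [16, Section IV.3], $\sqrt n(\mathbb F_B-u,\widehat F-u)$ converges weakly on $[0,b]$ to
$$U(u)=(1-u)M_1(u),\qquad V(u)=(1-u)\int_0^u\tan\vartheta\,dM_2 .$$
Here $M_1,M_2$ are independent continuous Gaussian martingales with variance $u/(1-u)$. The acute angle $\vartheta(u)$ is defined by $\tan^2\vartheta(u)=\pi_0/P(C_{A,1}\ge u)\le p$.

Rotate the martingales:
$$dM_1'=\cos\vartheta\,dM_1-\sin\vartheta\,dM_2,\qquad dM_2'=\sin\vartheta\,dM_1+\cos\vartheta\,dM_2 .$$
The pair $(U',V')$ built from $(M_1',M_2')$ has the law of $(U,V)$. This is also the limit law of $\sqrt n(\mathbb F'-H',\widehat F'-u)$. By Skorokhod's representation, each trial can be coupled with its limit at uniform distance $o_P(1)$. We join the two couplings along $(M_1,M_2)$. Now
$$U'+V'-U=(1-u)\int_0^u\Big(\frac1{\cos\vartheta}-1\Big)dM_1,$$
$$V-V'=(1-u)\int_0^u\tan\vartheta\,\{(1-\cos\vartheta)\,dM_2-\sin\vartheta\,dM_1\}.$$
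The first integrand lies in $[0,p/2]$. The second has Euclidean norm $\tan\vartheta\sqrt{2-2\cos\vartheta}\le p$.

A continuous martingale $M$ with $M(0)=0$ and $\langle M\rangle(u)\le u/(1-u)$ satisfies
$$P\big(\sup_u(1-u)M(u)\ge\lambda\big)\le P\big(M\ge\lambda+\lambda\langle M\rangle\text{ somewhere}\big)\le e^{-2\lambda^2}.$$
So with probability at least $1-2e^{-2\lambda^2}$ we have both $\sup(U'+V'-U)<p\lambda/2$ and $\sup(V-V')<p\lambda$.

Outside a further event of probability $o(1)$, the second inequality gives $1-\widetilde S_{\mathcal M}\le H'$, and the first gives $\mathbb F'\le\mathbb F_B$ wherever $H'>0$. Where $H'=0$ we have $\mathbb F'=0$. Thus the fictitious trial has longer ordered survival times and a lower reference survival curve than the real one.

By monotonicity, the real trial rejects with probability at most $\alpha-\delta+2e^{-2\lambda^2}+o(1)$. The coupling does not depend on $\phi$. Let $\lambda\uparrow\sqrt{\frac12\log(2/\delta)}$. $\Box$

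**Theorem 6.** *Assume (C1) and the setting of Section 5. Fix a control curve $S^0$. Obtain $S^1$ by multiplying its hazard on $(s_1,s_2]$ by $\exp(-m^{-1/2})$. Consider the largest loss over $j=1,2$ and $S_A\in\{S^0,S^1\}$.*

*(i) Let $n\to\infty$ with $\pi$ fixed. As $\pi\to0$, the limit of the largest loss of the log-rank test is*

- *$O(\sqrt\pi)$ under (4) and (5), with $y=\lfloor cm\rfloor$, $0<c<p_0$ and $a=y^{-1/2}$;*
- *$O(\pi\sqrt{\log(1/\pi)})$ under (8), with $\delta=\alpha\pi$ and nominal level $\alpha-\delta$.*

*(ii) Let $n\to\infty$ and $\pi\to0$. Let $\phi_j$ be any test based on the historic data and trial $j$. Suppose that, for $S_B=S_A\in\{S^0,S^1\}$, the type I error rate is at most $\alpha+o(\sqrt\pi)$ uniformly over rules that select $j$ from the historic data. Then the largest loss, divided by $\sqrt\pi$, has a positive lower limit.*

**Proof.** Let $F=1-S^0$ and
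$$M(s)=n^{-1/2}\sum_i\{\Lambda_A(s\wedge T_{B,i})-I(T_{B,i}\le s)\}.$$
For either control curve, under $S_B=S_A$ the process $M$ tends to a Gaussian martingale with variance function $F$. The likelihood ratio $\mathcal L$ of the alternative in trial $j$ satisfies
$$\log\mathcal L=\mu M(s_j)-\tfrac12\mu^2F(s_j)+o_P(1). \tag{A.7}$$

(i) Put $\mu_j=\mu\sqrt{F(s_j)}$. By (A.7), the best power tends to $\Phi(z_\alpha+\mu_j)$, and $Z(S_A)$ tends to $\mathcal N(\mu_j,1)$ under the alternative. For either corrected curve $\widetilde S$,
$$Z(\widetilde S)-Z(S_A)=\frac1{\sqrt{nF(s_j)}}\sum_i\log\frac{S_A}{\widetilde S}(T_{B,i}\wedge s_j)+o_P(1).$$
Apply the functional limit theorem for the Nelson–Aalen or Kaplan–Meier estimator, and the law of large numbers in group B. The right side tends to an $\mathcal N(-d,v)$ variable independent of the limit of $Z(S_A)$. Here $v\le\pi/g$, and $d$ is a constant multiple of the limit of $\sqrt n$ times the margin. With limiting nominal level $\alpha'$, the power tends to
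$$\Phi\Big(\frac{z_{\alpha'}+\mu_j-d}{\sqrt{1+v}}\Big).$$
Under (4), $d=O(\sqrt\pi)$, and $\alpha-\alpha'=O(\sqrt\pi)$ by (7). Under (8), $d=O(\pi\sqrt{\log(1/\pi)})$ and $\alpha-\alpha'=\alpha\pi$. This proves (i).

(ii) Suppose that along a subsequence all four losses are at most $o(\sqrt\pi)$. Let $\mathbb E_i$ and $P_i$ refer to $S_A=S_B=S^i$. Let $p_j^i$ be the conditional rejection probability of $\phi_j$, given the historic data, when $S_B=S^i$. Trial 1 ends at $s_1$, so $p_1^0=p_1^1$.

The rule that selects the larger of $p_1^i$ and $p_2^i$ gives
$$\mathbb E_i\max(p_1^i,p_2^i)\le\alpha+o(\sqrt\pi). \tag{A.8}$$
For given $i$ and $j$, let $\phi^*$ be the Neyman–Pearson test and $k$ its threshold for $\mathcal L$. The loss equals
$$\mathbb E_i[(\phi^*-\phi_j)\mathcal L]=\mathbb E_i\big[|\phi^*-\phi_j|\,|\mathcal L-k|\big]+k\,(\alpha-\mathbb E_ip_j^i).$$
By (A.7), $k$ has a positive limit and $\mathcal L$ has a continuous limit law. The first term on the right is nonnegative, and the second is at least $-o(\sqrt\pi)$ by (A.8). So both are $o(\sqrt\pi)$.

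It follows that $\phi_j-\phi^*\to0$ in $P_i$-probability, and that
$$\mathbb E_i|p_1^i-p_2^i|=\mathbb E_i\big[2\max(p_1^i,p_2^i)-p_1^i-p_2^i\big]=o(\sqrt\pi).$$
The laws of the historic data under $S^0$ and $S^1$ are mutually contiguous, since the log hazard ratio is of order $m^{-1/2}$. Together with $p_1^0=p_1^1$, this gives
$$p_2^1-p_2^0=o_{P_0}(\sqrt\pi). \tag{A.9}$$

Now let $\mathcal L'$ be the likelihood ratio of $S^1$ to $S^0$ in trial 2, and put $\Xi=(\mathcal L'-1)/\sqrt\pi$. Then
$$\mathbb E_0\Xi^2=\frac{(1+O(1/m))^n-1}{\pi}=O(1),\qquad\Xi=M(s_2)-M(s_1)+o_{P_0}(1).$$
Take $\phi^*$ for $i=0$ and $j=2$. By the Cauchy–Schwarz inequality,
$$\frac{p_2^1-p_2^0}{\sqrt\pi}=\mathbb E_0[\phi_2\,\Xi\mid\text{group A}]=\mathbb E_0[\phi^*\Xi]+o_{P_0}(1).$$
By (A.7) and uniform integrability,
$$\mathbb E_0[\phi^*\Xi]\to\Phi'(z_\alpha)\,\frac{F(s_2)-F(s_1)}{\sqrt{F(s_2)}}>0 .$$
This contradicts (A.9). $\Box$

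**Lemma 1.** *Under (C1) and (C2), w.h.p. for all $u\in[0,b]$,*
$$\sqrt m\,|\widehat F(u)-\mathbb F_A(u)|\le\ell u^{1/2+\kappa/4},\qquad\sqrt m\,|\mathbb F_A(u)-u|\le\ell\sqrt u,\qquad\widehat F(u)\le\ell u .$$
*In particular, w.h.p. $\sqrt m\,|\widehat F(u)-u|\le2\ell\min(\sqrt m\,u,\sqrt u)$ on $[0,b]$.*

**Proof.** W.h.p. $Y_A(b)\ge mp_0/2$. The second bound follows from (F2). So does the third, because $\widehat F\le m\mathbb F_A/Y_A(b)$.

For the first bound, use the filtration in which all censoring times are known at time $0$. Let
$$M_i(u)=I(T_{A,i}\le u)-\int_0^u\frac{I(T_{A,i}\ge v)}{1-v}\,dv,\qquad w(v)=\frac{m\widehat S_A(v-)}{Y_A(v)}.$$
Then $1\le w\le m/Y_A$. Apply Duhamel's equation to $\widehat F$ and to $\mathbb F_A$. As long as $Y_A(u)>0$, it gives
$$\frac{\widehat F(u)-\mathbb F_A(u)}{1-u}=\frac1m\sum_i\int_0^u\frac{w(v)I(C_{A,i}\ge v)-1}{1-v}\,dM_i(v).$$
Insert the factor $I(Y_A(v)\ge mp_0/2)$, which w.h.p. changes nothing, and call the resulting martingale $\widetilde M$. Where this factor equals one,
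$$\sum_iI(T_{A,i}\ge v)\{w(v)I(C_{A,i}\ge v)-1\}^2\le(m-Y_A)+Y_A(w-1)^2\le C(m-Y_A).$$
By (C2), $\mathbb E(m-Y_A(v))\le Cmv^\kappa$. Doob's inequality gives $\mathbb E\sup_{v\le u}\widetilde M(v)^2\le Cu^{1+\kappa}/m$. Summing over $u=2^{-j}b$ yields
$$\mathbb E\sup_{0<u\le b}\frac{\widetilde M(u)^2}{u^{1+\kappa/2}}\le\frac Cm.$$
Since $\ell\to\infty$, Markov's inequality finishes the proof. $\Box$

**Lemma 2.** *Fix a sequence of grids.*

*(i) Suppose group B is drawn from $H$, where $\|\Delta H\|\le2L$. There is a coupling with a Brownian motion $B$ such that $\|\Delta\mathbb F_B-\Delta H-B\|\le1/L$ w.h.p., uniformly in $H$.*

*(ii) If $m\ge n$, there is a coupling with a Brownian motion $W$ such that $\|\Delta\mathbb F_A-\sqrt\pi\,W\|\le\sqrt\pi/L$ w.h.p.*

**Proof.** By (F1), $\sqrt n(\mathbb F_B-H)=B^\circ\circ H+O_P(L/\sqrt n)$ uniformly, and $L/\sqrt n\le L^{-19}\theta_k$. The difference $B^\circ(H(u_k))-B^\circ(u_k)$ has variance at most $|H(u_k)-u_k|\le2L^{-19}t_k$. By Chebyshev's inequality, the probability that its modulus exceeds $L^{-2}\theta_k$ for some $k$ is $O(KL^{-15})=o(1)$. Finally, $B(t)=(1+t)B^\circ(t/(1+t))$ is a Brownian motion, and $B(t_k)=B^\circ(u_k)/(1-u_k)$. This proves (i).

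For (ii), apply (F1) to $\mathbb F_A$ and use the same transformation. The coupling error is $O_P(\sqrt\pi\log m/\sqrt m)$, and $\log m/\sqrt m\le L/\sqrt n$ for large $n$. $\Box$
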